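# Optimal Anti-Angiogenic Therapy without a Model: The Sharp Cost of Learning a Singular Arc from Tumor Scans

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anti-angiogenic therapy shrinks a tumor by suppressing its vasculature. In standard models the best use of a given amount of inhibitors follows a singular arc. This arc depends on stimulation and inhibition terms that are not known and on a vascular variable that is not measured. We show that the optimum can be approached within one course of treatment from noisy scans of the tumor volume alone, and we determine the rate. Consider any smooth two-compartment model whose optimal protocol consists of a full-dose segment, a nondegenerate unsaturated singular segment and a rest period. Allow $N$ scans of the log-volume at freely chosen, possibly repeated times, with independent Gaussian errors of variance $\sigma^2$. We construct a strategy that knows neither the growth law nor the vascular dynamics. If its one tuning constant and then $N$ are large enough, it attains the optimal volume up to a relative error of order $(\sigma^2\ln(1/\alpha)/N)^{3/8}$ with probability $1-\alpha$. This order cannot be improved, even if the truth is known to be either the model of Hahnfeldt et al. with its standard data or one specified small perturbation of it, chosen according to $N$.

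## 1 Introduction

A solid tumor can keep growing only if it recruits blood vessels, and angiogenic inhibitors act on the endothelial cells from which these vessels are built. The amount of inhibitors that can be given is limited, so their timing matters. Hahnfeldt, Panigrahy, Folkman and Hlatky [9] described the process by two differential equations. Their analysis leaves the vascular equation partly undetermined, and other versions were proposed by d'Onofrio and Gandolfi [6] and by Ergun, Camphausen and Wein [7].

For this reason Ledzewicz and Schättler [13] studied the scheduling problem with arbitrary stimulation and inhibition terms. They found a formula for the singular curve and a criterion for its local optimality. Optimal syntheses are known for several specific models [12, 14, 18]. Typically the full dose is given until the singular curve is reached, the curve is followed until the inhibitors run out, and the tumor then shrinks a little further. Simple protocols with nearly the same value were computed in [11].

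The *structure* of the solution is thus largely independent of the model. Carrying it out still requires the model, and the singular feedback involves the vascular capacity. In this paper we ask whether the optimal *therapy* can be made independent of the model as well.

We answer this for smooth models whose optimal protocol has the structure just described, with the singular dose strictly between its bounds and the strengthened Legendre–Clebsch condition in force. The physician knows the dose limit, the total amount and the noise level, and can take $N$ scans of the tumor volume at any times, with repetition. Put

$$\eta=\left(\frac{\sigma^2\ln(1/\alpha)}{N}\right)^{1/8}.\tag{1}$$

Theorem 1 gives a strategy with one tuning constant which, for small $\eta$, misses the optimal volume by a relative error $O(\eta^3)$ with probability at least $1-\alpha$. The tuning can be removed at the price of a factor $\ln\ln N$. Theorem 2 shows that no strategy does better than order $\eta^3$, under global hypotheses that we verify for the model of [9]. In the worst case, then, not knowing the equations at all costs the same order as not knowing which of two given models is true.

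The exponent comes from the junction of the full-dose and singular arcs. Missing the junction by a time $\delta$ costs $\delta^3$. On the other hand, two models with junctions $\delta$ apart can produce volumes that differ by only $\delta^4$ until that cost has been paid.

The closest earlier work on output feedback for these models is by Cacace et al. [2, 3], who build observers from a specified model. Gros et al. [8] correct singular controls by measurements around a nominal model. Learning from small oscillations of the input is the idea behind extremum seeking [10] and is also used in [17]. Moreno et al. [16] follow a singular arc of a bioreactor without knowing the kinetics, by maximizing a measured reaction rate. Worst-case regret over one finite run is studied for a scalar linear system by Carruth et al. [4], and [5] reviews decisions in cancer treatment under unknown dynamics. We know of no earlier minimax rate for learning a singular arc. Our accounting of the drug is a form of Miele's Green's theorem argument [15], and the lower bound uses Le Cam's two-point method.

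## 2 Mathematical Models and Treatment Strategies

Let $p$ be the tumor volume and $q$ the vascular capacity. A *model* consists of an initial state $(p_0,q_0)$ and equations

$$\dot p=pF(p,q),\qquad \dot q=-\mu q+\Delta(p,q)-Guq .\tag{2}$$

Here $\Delta=S-I$ is stimulation minus inhibition, $G>0$, and $F,\Delta$ are $C^\infty$ on the positive quadrant with $F_q>0$. Solutions are assumed to exist and remain positive for all times. Gompertzian growth, the case treated in [13], is $F=-\xi\ln(p/q)$.

The dose limit $a$ and the total amount $A$ are fixed. A measurable control $u:[0,\infty)\to[0,a]$ is *admissible* if $\int u\,dt\le A$.

**[OC]** Minimize $p(T)$ over all admissible controls and all $T\ge0$.

We use the coordinates $z=(x,y)$, where $x=\ln(p_0/p)$ and $y=G^{-1}\ln(q_0/q)$. Then $z(0)=0$ and

$$\dot x=V(z),\qquad \dot y=u-M(z),\qquad V=-F,\quad M=\frac{\Delta/q-\mu}{G},\tag{3}$$

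with $V_y>0$. Write $X_u=V\partial_x+(u-M)\partial_y$ and

$$\Theta=MV_y-VM_y,\qquad \kappa=-\Theta_y=VM_{yy}-MV_{yy}.$$

The fields $X_0$ and $[X_0,\partial_y]$ are linearly dependent exactly on the *singular curve* $\mathcal S=\{\Theta=0\}$. On its part with $V>0$, the strengthened Legendre–Clebsch condition is $\kappa>0$. Wherever $\kappa\neq0$, the function $\theta(t)=\Theta(z(t))$ satisfies

$$\dot\theta=\kappa\,(u_{\sin}-u),\qquad u_{\sin}:=M+V\Theta_x/\kappa .\tag{4}$$

In terms of the operator $\mathcal L=q\partial_q-1$ of [13], we have $M_y=-\mathcal L\Delta/q$ and $M_{yy}=G\mathcal L^2\Delta/q$. For Gompertzian growth this gives

$$\Theta=\frac{\xi}{q}\Big(\Delta-\mu q+\mathcal L\Delta\,\ln\frac pq\Big),\qquad \kappa=\frac{GV}{q}\,\mathcal L^2\Delta ,$$

which are the singular curve and the criterion found there.

**Definition 1.** A model is *regular* if there are times $0<t_1<t_2<t_3$ and a control $u_*$ with trajectory $z_*$ such that:

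- (R1) On $[0,t_1)$ we have $u_*=a$ and $\Theta>0$.
- (R2) On $[t_1,t_2]$ we have $\Theta=0$, $V>0$, $\kappa>0$ and $u_*=u_{\sin}\in(0,a)$. Moreover $\int_0^{t_2}u_*\,dt=A$.
- (R3) After $t_2$ we have $u_*=0$. On $[t_2,t_3)$ we have $V>0$, and at $t_3$ we have $V=0$ and $M>0$.

Let $x_1,x_2,x_*$ be the values of $x$ along $z_*$ at $t_1,t_2,t_3$, and let $p_*=p_0e^{-x_*}$. The *loss* of an admissible control is

$$\mathcal R(u)=\ln\frac{\inf_t p(t)}{p_*}=x_*-\sup_t x(t).$$

When $u_*$ solves [OC], this compares the smallest volume attained with the optimum under full knowledge. Proposition 1 gives a sufficient condition for that. Theorem 1 bounds $\mathcal R$ for every regular model.

Two models are close if their parameters and initial states are close and their functions $F,\Delta$ are close in $C^\infty$ on compact sets. All junctions in Definition 1 are transversal, so regularity is an open condition.

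**Definition 2.** A *strategy with $N$ scans* chooses times $0\le s_1\le\dots\le s_N\le\infty$ and observes

$$Y_i=\ln p(s_i)+\sigma\epsilon_i ,$$

where the $\epsilon_i$ are independent standard normal variables. The time $s_{i+1}$ and the dose on $[s_i,s_{i+1})$ are measurable functions of $Y_1,\dots,Y_i$ and of an independent random seed. Here $s_0=0$ and $s_{N+1}=\infty$. The resulting control must be admissible.

Throughout, $\sigma>0$ is fixed and $0<\alpha<1/16$. The letters $c,C$ and the symbols $O$ and $\asymp$ refer to positive constants that depend only on the model and on $a,A,\sigma$.

## 3 General Properties of Nearly Optimal Solutions

Fix a regular model and let $z^a$ be its trajectory for $u\equiv a$. Choose a compact tube around $z_*([t_1,t_2])$ on which $V$, $\kappa$, $u_{\sin}$ and $a-u_{\sin}$ are at least $c$, the curve $\mathcal S$ is a graph $y=y_S(x)$, and $|\Theta|\asymp|y-y_S(x)|$. Enlarge it to a compact neighborhood $\mathcal N$ of $z_*([0,t_2])$ such that $\Theta\ge c$ on the rest of $\mathcal N$.

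Let $\pi(x)=(M/V)(x,y_S(x))$, extended smoothly in $x$ where necessary, and put

$$E=M-\pi V,\qquad W=y+\int_0^x\pi,\qquad w(x)=W(x,y_S(x)).$$

Every trajectory satisfies

$$\frac{d}{dt}W(z)=u-E(z).\tag{5}$$

Thus $E$ can be read as the rate at which inhibitors are wasted. On $\mathcal S$ we have $E=0$ and $E_y=-\Theta/V=0$, hence $\nabla E=0$. It follows that

$$|E|\le C\Theta^2\ \text{ and }\ |\nabla E|\le C|\Theta|\ \text{ on }\mathcal N,\qquad w'=u_{\sin}/V\ge c\ \text{ in the tube}.\tag{6}$$

These local facts suffice for the upper bound. The lower bound concerns all controls and needs a global hypothesis.

**(G)** The growth is Gompertzian and $x_2>0$. The initial state lies in a set $\Omega=\{0<p<\bar p,\ 0<q<\bar q(p)\}$, with $\bar q$ continuous and $\bar q(p)>p$, which is positively invariant for all controls with values in $[0,a]$. On $\Omega$ the following hold:

- (G1) $\Delta>\mu q$, $\Delta_p>0$, $\mathcal L\Delta<0$ and $\mathcal L^2\Delta>0$. Every line $p=\mathrm{const}<\bar p$ meets $\mathcal S$.
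- (G2) $u_{\sin}>0$ on $\mathcal S$, and $u_{\sin}<a$ on $\mathcal S\cap\{x\le x_2\}$.
- (G3) The supremum of $M$ over $\{V\le v_0\}$ is less than $a$ for some $v_0>0$.

Under (G) we have $V_x=-\xi$, $V_y=\xi G$, $M>0$, $M_x<0$, $M_y>0$ and $M_{yy}>0$. Hence $\Theta>0$ where $V\le0$, and $\Theta_y<0$ where $V>0$. So $\mathcal S\cap\Omega$ is a graph, with $\Theta>0$ exactly below it, and we use this whole graph to define $\pi$. Since

$$(E/V)_y=(M/V)_y=-\Theta/V^2,\tag{7}$$

the number $\pi(x)>0$ is the minimum of $M/V$ over those $y$ with $V>0$. Therefore $E\ge0$ on $\Omega$. Write $E=E^-+E^+$, where $E^-$ vanishes above $\mathcal S$ and $E^+$ vanishes below it. Both parts are $C^1$.

Fix $x'$ with $\max(0,x_1)<x'<x_2$, and let $\Omega'=\Omega\cap\{x<x'\}$. The next proposition is a quantitative form of the optimality of $u_*$. For the model of [9] the optimal synthesis is due to [14].

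**Proposition 1.** *For a regular model satisfying (G), the control $u_*$ solves [OC]. There is a function $U\in C^1(\Omega')$ such that every admissible control satisfies*

$$\mathcal R(u)\ge c\min\{1,\mathcal D\},\qquad \mathcal D=\int_0^{T'}\big(E^++(a-u)|U_y|\big)\,dt ,\tag{8}$$

*where $T'\le\infty$ is the first time at which $x=x'$. At points below $\mathcal S$ near $z_*([0,t_1])$ we have $|U_y|\ge c\,\Theta^2$.*

**Proof.** *Step 1: the function $U$.* At full dose $\dot V=-\xi V+\xi G(a-M)$. By (G3) this is at least $c$ whenever $V$ is below a small positive level. So the full-dose trajectory from any $z\in\Omega'$ crosses the line $x=x'$ once, and transversally. Let $U(z)$ be the integral of $E^-$ along it up to this crossing. Then $U\in C^1$ and $X_aU=-E^-$.

By (4) and (G2), these trajectories cross $\mathcal S$ only upwards. Hence $U=0$ on and above $\mathcal S$, and $U(0)=\int_0^{t_1}E(z_*)\,dt$.

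We claim that $U_y<0$ below $\mathcal S$. If $V(z)>0$, the trajectory is a graph $Y(\cdot)$ over $[x,x']$, and (7) gives

$$U_y(z)=-\int_x^{x'}\frac{\max(\Theta,0)}{V^2}\,\frac{\partial Y}{\partial y}\,d\tilde x,\qquad \frac{\partial Y}{\partial y}>0 .\tag{9}$$

For $V(z)\le0$, consider $\psi=\nabla(W-U)$. Below $\mathcal S$, equation (5) gives

$$\psi_1V+\psi_2(a-M)=a.\tag{10}$$

Thus $W-U$ increases at the constant rate $a$ along the full-dose flow $\phi_t$. Consequently $\psi(z)=\psi(\phi_tz)D\phi_t(z)$ until the trajectory reaches $\mathcal S$ or the line $x=x'$. At that moment $V>0$ and $U_y\to0$, so $\psi\to(M/V,1)$.

The Jacobian of $X_a$ has positive off-diagonal entries, so $D\phi_t$ has nonnegative entries. Hence $\psi_1(z)\ge0$. Now (10) and $0<M<a$ give $\psi_2(z)>1$, that is, $U_y(z)<0$.

Near $z_*(t_1)$, the integrand in (9) is at least $c\,\Theta(z)$ on an interval of length $c\,\Theta(z)$. This gives $|U_y|\ge c\,\Theta^2$ there. Near the rest of $z_*([0,t_1])$ the bound follows by compactness.

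*Step 2: the initial segment.* Along any trajectory with $T'<\infty$ we have $\dot U=-E^-+(a-u)|U_y|$ before $T'$. Also $U\to0$ as $t\uparrow T'$, because $V\ge0$ at $T'$ and so the full-dose time to the line $x=x'$ tends to zero. Therefore

$$\int_0^{T'}E\,dt=U(0)+\mathcal D.\tag{11}$$

*Step 3: the final segment.* Let $\chi$ be close to $x_2$. By (G2) and (R3), the zero-dose trajectory from $(\chi,y_S(\chi))$ runs below $\mathcal S$ as a graph $y=\Gamma(x)$ until it meets $V=0$ at some $x=Z(\chi)$. Both ends are transversal and trajectories do not cross. So $Z$ is an increasing local diffeomorphism with $Z(x_2)=x_*$.

Suppose an admissible trajectory reaches $x=Z(\chi)$. At its first arrival $V\ge0$, so there is a first time $T$ at which it lies in $\{\chi\le x\le Z(\chi),\ y\ge\Gamma(x)\}$.

Put $k(x)=(E/V)(x,\Gamma(x))$ on $[\chi,Z(\chi))$ and $k(x)=0$ for $x<\chi$. Before $T$ we have $E\ge k(x)V$. This is clear if $V\le0$ or $x<\chi$, and otherwise it follows from (7). Applying (5) along $\Gamma$, we get

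$$\int_{T'}^TE\,dt\ge\int_\chi^{x(T)}k\,dx=w(\chi)-W\big(x(T),\Gamma(x(T))\big)\ge w(\chi)-W(z(T)).$$

Together with (5) and (11), this gives $A\ge w(\chi)+U(0)+\mathcal D$. Along $z_*$, equation (5) gives $A=w(x_2)+U(0)$. Thus

$$0\le\mathcal D\le w(x_2)-w(\chi).$$

Hence $\chi\le x_2$, so $u_*$ is optimal. If $\mathcal R(u)$ is below a small constant, we let $Z(\chi)\uparrow\sup_t x(t)$ and obtain $\mathcal D\le C\mathcal R(u)$. This proves (8). ∎

## 4 Finding and Following the Singular Arc

The strategy rests on the fact that $\Theta$ can be read off from the response of the tumor to changes of dose. Let $g=V_y$. Suppose the dose jumps from $u^-=\bar u-J$ to $u^+=\bar u+J$, where $\bar u$ is a smooth function of time, and let square brackets denote jumps. We have

$$\ddot x=X_0V+ug,\qquad \dddot x=X_uX_0V+\dot ug+uX_ug,\qquad \partial_yX_0V=g(V_x-M_y)+X_0g .$$

It follows that $[\ddot x]=2Jg$ and $[\dddot x]=2J\big(g(V_x-M_y)+2X_{\bar u}g\big)$. Since $\Theta=V(V_x-M_y)-X_0V$, we obtain

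$$g=\frac{[\ddot x]}{2J},\qquad \Theta=\frac{\dot x}{g}\left(\frac{[\dddot x]}{2J}-2X_{\bar u}g\right)-\ddot x^-+u^-g .\tag{12}$$

For Gompertzian growth $g$ is constant, and a single change of dose determines $\Theta$. In general $X_{\bar u}g$ is found by repeating the change.

The strategy has a tuning constant $K\ge1$. We put

$$\varepsilon=e^{-K},\qquad h=e^K\eta,\qquad\text{and assume } h\le e^{-K^2}.$$

The symbol $O_K(b)$ denotes a quantity bounded by $CK^Cb$. Plain $O$, $c$ and $C$ do not depend on $K$. We always take $K$ sufficiently large. Then $\varepsilon$ is smaller than any fixed power of $1/K$, and $h^{1/5}$ is smaller than any fixed power of $\varepsilon$.

A *reading of tolerance $\nu$* at time $t$ is a number within $\nu$ of $-\ln p(t)$. The unknown constant $\ln p_0$ is harmless, since only derivatives of $x$ are used. Until the proof of Theorem 1 we assume that all requested readings are available.

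**Probes.** A *probe* with parameters $(\tau,J,\nu)$ and polynomial base dose $\bar u$ occupies a time interval of length $\tau$, say $[0,\tau]$. It proceeds as follows.

1. Divide the interval into 42 equal pieces. Give $\bar u+J$ on the odd pieces and $\bar u-J$ on the even ones.
2. On each piece take 20 equally spaced readings of tolerance $\nu$ and interpolate them by a polynomial of degree at most 19.
3. Use these polynomials and (12) to estimate $g$ at the upward jumps $i\tau/21$, $1\le i\le20$. Interpolate these 20 values. The derivative of the interpolant at $\tau/21$ is the estimate of $X_{\bar u}g$.
4. Insert the estimates into (12) at the *reference time* $\tau/21$, and call the result $\hat\theta$.

**Lemma 1.** *Suppose that during a probe $z\in\mathcal N$ and the derivatives of $\bar u$ are $O_K(1)$. Suppose also that $\tau,J\le1$, that $\tau^{20}\le\nu$, and that*

$$e:=J\tau+\frac{\nu}{J\tau^3}=O_K(\varepsilon).$$

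*Then $\hat\theta=\theta(\tau/21)+O_K(e)$.*

**Proof.** On each piece the first 20 derivatives of $x$ are $O_K(1)$. So interpolation gives $x^{(k)}$, $1\le k\le3$, with error $O_K(\nu\tau^{-k})$. In particular $g$ is obtained with error $O_K(\nu/(J\tau^2))$, and $[\dddot x]/(2J)$ with error $O_K(e)$.

Let $\bar z$ be the trajectory for the dose $\bar u$ from the same starting point. The function $\Lambda(t)=\int_0^t(u-\bar u)$ is bounded by $J\tau$ and vanishes at the upward jumps. Gronwall's inequality gives $z-\bar z=(0,\Lambda)+O(J\tau^2)$.

The 20 estimates of $g$ are therefore within $O_K(e\tau)$ of the values of the smooth function $g(\bar z(t))$. The derivative of this function is $X_{\bar u}g(\bar z)$, and it is recovered with error $O_K(e+\tau^{19})=O_K(e)$. At the reference time it differs from $X_{\bar u}g(z)$ by $O(J\tau^2)$.

Thus every entry of (12) is known up to $O_K(e)$. Since $g\ge c$, the claim follows. ∎

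The strategy has two phases. Doses are always truncated to $[0,a]$. Treatment stops for good if the inhibitors run out, if more than $N$ scans are requested, or if a division by zero occurs.

**Phase I (approach).** Put $e_0=1$. In step $j\ge0$, let $R_j=e_j/h$ and perform a probe with

$$\tau_j=\frac{hR_j^{3/4}}{K},\qquad J_j=\varepsilon R_j^{-3},\qquad \nu_j=\varepsilon^2h^4R_j^{1/4},\qquad \bar u=a-J_j .$$

Call its result $e_{j+1}$. If $e_{j+1}\le h$, the phase ends. Otherwise give the full dose for the time $e_{j+1}/K$ and go to step $j+1$.

**Lemma 2.** *Phase I ends after $O(K\ln(1/h))$ steps at a time $T_1=t_1+O(h)$. We have $z(T_1)=z_*(t_1)+O(h)$, $0<\theta(T_1)\le2h$ and $\sum_jR_j^{-1/4}\le CK$. Moreover*

$$\int_0^{T_1}u\,dt=at_1+O(h),\qquad \int_0^{T_1}E(z)\,dt=\int_0^{t_1}E(z_*)\,dt+O(h^3).\tag{13}$$

**Proof.** All doses lie in $[a-2\varepsilon,a]$. For the analysis, continue with $u=a$ after the phase has ended. By (R1), (R2) and (4), the trajectory stays in $\mathcal N$ until it meets $\mathcal S$ at a time $\hat t=t_1+O(\varepsilon)$, and

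$$\theta(t)\asymp\hat t-t\qquad(0\le t\le\hat t).\tag{14}$$

The inhibitors last until $\hat t$, because $at_1<A$.

Let step $j$ begin at time $b_j$. We show by induction that $C_0^{-1}\le e_j/\theta(b_j)\le C_0$, where $C_0=\max\{2,\theta(0),1/\theta(0)\}$. This holds for $j=0$. Assume it for $j$. Since $R_j>1$ and $e_j\le C$, we have

$$\tau_j\le \frac{e_j}{K},\qquad J_j\tau_j\le\varepsilon e_j,\qquad \frac{\nu_j}{J_j\tau_j^3}=\varepsilon K^3e_j,\qquad \frac{\tau_j^{20}}{\nu_j}\le C\varepsilon^{-2}h^{5/4}\le1 .$$

Lemma 1 and $|\dot\theta|\le C$ give $e_{j+1}=\theta(b_j)(1+O(1/K))$. They also give $\theta=\theta(b_j)(1+O(1/K))$ throughout the step. This closes the induction and shows that all steps take place before $\hat t$.

Every step except the last takes at least the time $e_{j+1}/K$. By (14),

$$\hat t-b_{j+1}\le(1-c/K)(\hat t-b_j),\qquad hR_j\asymp\hat t-b_j .$$

Since $R_j>1$, this bounds the number of steps and gives $\sum R_j^{-1/4}\le CK$. In the last step $e_{j+1}\le h<e_j$, so $ch\le\theta(T_1)\le2h$.

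Let $P(t)=\int_0^t(a-u)$. Probe $j$ adds $J_j\tau_j=\varepsilon hR_j^{-9/4}/K$ to $P$, so $P(T_1)\le C\varepsilon h$. Gronwall's inequality gives $|z(t)-z^a(t)|\le CP(t)$. Hence $\Theta(z^a(T_1))=O(h)$ and $T_1=t_1+O(h)$. By (6) and (14),

$$\int_0^{T_1}|E(z)-E(z^a)|\,dt\le C\int_0^{T_1}(\hat t-t)P(t)\,dt\le C\sum_jJ_j\tau_je_j^2=\frac{C\varepsilon h^3}{K}\sum_jR_j^{-1/4}\le Ch^3 .$$

Between $T_1$ and $t_1$ the integral of $E(z^a)$ is $O(h^3)$. This proves (13). ∎

**Phase II (tracking).** This phase consists of cycles $n=1,2,\dots$, and we now put

$$\tau_n=hn^4,\qquad \rho_n=n^{-7},\qquad \delta_n=\rho_n\tau_n=hn^{-3}.$$

Cycle $n$ inherits a polynomial dose $\bar u_n$ of degree at most 7, starting with $\bar u_1=a/2$. We measure time from the start of the cycle.

1. Perform ten consecutive probes with parameters $(\tau_n,\varepsilon\rho_n,\varepsilon^2h^4n^2)$. The $i$-th has base dose $\bar u_n+(-1)^{i-1}\rho_n/K$. Let $\hat\theta_i$ be its result and $r_i=(i-1+\frac1{21})\tau_n$ its reference time.
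2. With $\Lambda(t)=\int_0^t(u-\bar u_n)$, find a polynomial $\hat\Pi$ of degree at most 8 and a number $\hat\kappa$ such that
$$\hat\theta_i=\hat\Pi(r_i)-\hat\kappa\Lambda(r_i),\qquad i=1,\dots,10.\tag{15}$$
3. Form $\bar u_{n+1}$ from $\bar u_n+\hat\Pi'/\hat\kappa$ by truncating each coefficient to $[-K,K]$. The next cycle inherits it as the same function of absolute time.
4. For a time $K\tau_n$, give the dose $\bar u_{n+1}+\hat\Pi(10\tau_n)/(\hat\kappa K\tau_n)$.

The numbers $K\Lambda(r_i)/\delta_n$ alternate between $\frac1{21}$ and $\frac{20}{21}$, so their ninth difference is not zero. Hence (15) is a linear system for the coefficients of $\hat\Pi(\tau_n\,\cdot)$ and for $\hat\kappa\delta_n/K$, with a fixed invertible matrix.

For the analysis, let $\zeta_n$ be the trajectory of the feedback $u_{\sin}$ from the state at which cycle $n$ starts, and put $\omega_n(t)=u_{\sin}(\zeta_n(t))$. Consider the property

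**(H$_n$)** $\quad|\theta(0)|\le2\delta_n$, and if $n\ge2$ then $|\bar u_n-\omega_n|\le\rho_n/K$ on $[0,10\tau_n]$.

**Lemma 3.** *Suppose that $n\le Kh^{-1/5}$, that cycle $n$ starts within distance $Kh$ of $z_*([t_1,t_2])$, and that (H$_n$) holds. Run the cycle without regard to the limit $A$. Then all doses lie in $[c,a]$, we have $|\theta|\le C\delta_n$ throughout, and (H$_{n+1}$) holds.*

**Proof.** We drop the index $n$ from $\tau,\rho,\delta,\zeta,\omega$. The bound on $n$ gives

$$\tau=O_K(h^{1/5}),\qquad \frac{\tau^8}{\rho}=h^8n^{39}=O_K(h^{1/5}),\qquad \frac{\tau^{20}}{h^4n^2}=h^{16}n^{78}=O_K(h^{2/5}).\tag{16}$$

In particular the cycle is so short that $z$ and $\zeta$ stay in the tube around $\mathcal S$.

The interval $I=[0,(K+170)\tau]$ contains the cycle and the ten probes of the next one. Let $\tilde\omega$ be the Taylor polynomial of $\omega$ of degree 7 at $0$. Its coefficients are $O(1)$, and by (16) we have $\omega-\tilde\omega=O_K(\varepsilon\rho)$ on $I$.

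Put $\kappa_0=\kappa(z(0))$. As long as $u-\omega=O(\rho)$, we have $z-\zeta=O_K(\delta)$ and $\kappa(z)=\kappa_0+O_K(\tau)$. Then (4) and (16) give

$$\theta(t)=\theta(0)+\kappa_0\int_0^t(\tilde\omega-u)\,ds+O_K(\varepsilon\delta).\tag{17}$$

By (H$_n$) this applies during the ten probes. There the doses are within $O(1/K)$ of $a/2$ if $n=1$, and within $O(1/K)$ of $\omega$ if $n\ge2$. So they lie in $[c,a]$. Lemma 1 applies with $e=2\varepsilon\delta$ and yields

$$\hat\theta_i=\Pi(r_i)-\kappa_0\Lambda(r_i)+O_K(\varepsilon\delta),\qquad \Pi(t):=\theta(0)+\kappa_0\int_0^t(\tilde\omega-\bar u_n)\,ds .$$

Comparing with (15), we find that $\hat\kappa=\kappa_0+O_K(\varepsilon)$ and that the coefficient of $t^k$ in $\hat\Pi-\Pi$ is $O_K(\varepsilon\delta\tau^{-k})$.

The polynomial $\Pi'$ is $O(\rho)$ on $[0,10\tau]$, so its coefficient of $t^k$ is $O(\rho\tau^{-k})$. Hence the coefficient of $t^k$ in

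$$\bar u_n+\hat\Pi'/\hat\kappa-\tilde\omega=\hat\Pi'/\hat\kappa-\Pi'/\kappa_0$$

is $O_K(\varepsilon\rho\tau^{-k})$. Truncation does not increase these errors, because the coefficients of $\tilde\omega$ lie in $[-K,K]$. Therefore

$$\bar u_{n+1}-\omega=O_K(\varepsilon\rho)\quad\text{on }I.\tag{18}$$

Since $\Lambda(10\tau)=0$, we have $\hat\Pi(10\tau)=\theta(10\tau)+O_K(\varepsilon\delta)$, and $\theta(10\tau)=O(\delta)$. So in the last part of the cycle $u-\omega=O(\rho/K)$. These doses lie in $[c,a]$, and (17) remains valid. It shows that $|\theta|\le C\delta$ throughout, and that at the end of the cycle

$$\theta=\theta(10\tau)-\frac{\kappa_0}{\hat\kappa}\hat\Pi(10\tau)+O_K(\varepsilon\delta)=O_K(\varepsilon\delta).$$

At that time $z-\zeta=O_K(\delta)$. Hence, in absolute time, $\omega_{n+1}-\omega=O_K(\delta)=O_K(\varepsilon\rho)$ during the next ten probes. Since $\delta_{n+1}\asymp\delta$ and $\rho_{n+1}\asymp\rho$, these estimates and (18) give (H$_{n+1}$). ∎

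It remains to produce readings from scans. For a requested tolerance $\nu$, put $\beta=\varepsilon^2h^4/\nu$. This equals $R_j^{-1/4}$ in Phase I and $n^{-2}$ in Phase II. As the reading, take minus the mean of

$$\left\lceil\frac{2\sigma^2}{\nu^2}\ln\frac{2K^2}{\alpha\beta}\right\rceil\tag{19}$$

scans at the requested time. This completes the definition of a strategy that depends only on $a,A,\sigma,N,\alpha$ and $K$.

**Theorem 1.** *For every regular model there is a number $K_0$ with the following property. If $K\ge K_0$ and $\eta\le e^{-2K^2}$, then with probability at least $1-\alpha$ the strategy achieves*

$$\mathcal R\le e^{4K}\left(\frac{\sigma^2\ln(1/\alpha)}{N}\right)^{3/8}.$$

*The same $K_0$ serves for all models in a neighborhood of the given one.*

**Proof.** First suppose that all readings are available and within tolerance. By Lemma 2, the hypotheses of Lemma 3 hold for $n=1$. Suppose they hold for cycles $1,\dots,n$. By (6), cycle $k$ contributes at most $CK\delta_k^2\tau_k=CKh^3k^{-2}$ to $\int|E|\,dt$. So (5) and (13) give, at each absolute time $t$ in these cycles,

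$$W(z(t))=w(x_1)+\int_0^tu\,ds-at_1+O(Kh^3).\tag{20}$$

Along $z_*$ we have $w(x_2)=w(x_1)+A-at_1$. Hence, while inhibitors remain, $W(z)$ is within $O(h)$ of the interval $[w(x_1),w(x_2)]$. Since $\theta=O(h)$ and $w'\ge c$, the state is within $O(h)$ of $z_*([t_1,t_2])$.

If cycle $n+1$ begins, then $c\sum_{k\le n}\tau_k\le A$, so $n+1\le Ch^{-1/5}$. Thus the hypotheses of Lemma 3 persist. The inhibitors run out at some time $T_2$, after $O(h^{-1/5})$ cycles. By (20),

$$W(z(T_2))=w(x_2)+O(Kh^3),\qquad \theta(T_2)=O(h).$$

Along the zero-dose trajectory through $z(T_2)$ we have $\dot\theta=\kappa u_{\sin}\ge c$. So it meets $\mathcal S$ at a point $(\chi,y_S(\chi))$ within a time $O(h)$, forwards or backwards. On the way $W$ changes by $O(h^3)$, by (5) and (6). Hence $\chi=x_2+O(Kh^3)$. A time $t_3-t_2$ after this meeting, Lipschitz dependence on initial data gives $x=x_*+O(Kh^3)$. Therefore

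$$\mathcal R\le CKh^3\le e^{4K}\eta^3 .$$

We now account for the noise. In every run with correct readings, the number of readings is at most $1/h$ and $\sum\beta\le CK$. Since $\beta\le1$, the number of scans required by (19) is at most

$$\frac1h+CK^2\varepsilon^{-4}h^{-8}\sigma^2\ln\frac1\alpha\le Ce^{-K}N^{1/8}+CK^2e^{-4K}N\le N .$$

Conditionally on the past, the Gaussian tail bound shows that a reading violates its tolerance with probability at most $\alpha\beta/K^2$. The requests up to and including the first violation are also the initial requests of a run with correct readings. So their values of $\beta$ sum to at most $CK$. The probability of any violation is therefore at most $C\alpha/K\le\alpha$.

All constants depend only on the times $t_i$, on finitely many derivatives of $V$ and $M$ near $\mathcal N$, and on the margins in the strict inequalities defining regularity and $\mathcal N$. They are therefore locally uniform in the model. ∎

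Choosing $K=\frac14\ln\ln\ln N$ for large $N$ removes the tuning constant.

**Corollary 1.** *For fixed $a,A,\sigma,\alpha$ there is a single sequence of strategies such that, for every regular model and all sufficiently large $N$, we have $\mathcal R\le\eta^3\ln\ln N$ with probability at least $1-\alpha$.*

## 5 A Lower Bound for All Strategies

**Theorem 2.** *Let a regular model satisfy (G). There are constants $c,c_1>0$ and a smooth compactly supported function $\varphi$ such that the following holds for all sufficiently small $\eta$. Put $\lambda=c_1\eta$ and replace $\Delta$ by $\Delta+\lambda Gq\varphi$. The new model is regular and satisfies (G). Every strategy with $N$ scans has, in at least one of the two models,*

$$\mathcal R\ge c\left(\frac{\sigma^2\ln(1/\alpha)}{N}\right)^{3/8}$$

*with probability greater than $\alpha$. The loss in each model refers to the optimal value of [OC] for that model.*

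**Proof.** *Step 1: the second model.* The part of $z^a$ in $\{V>0\}$ is a graph $y=Y^a(x)$. Let $\varphi$ be $Y^a(x)-y$ times a smooth cutoff that equals 1 near $z_*(t_1)$ and has compact support in $\Omega'\cap\{V>0\}$. In the new model $M$ is replaced by $M+\lambda\varphi$.

For small $\lambda$ this model is regular and satisfies (G) with the same $\Omega$. Indeed, the inequalities involved are strict, and the change is confined to a compact subset of $\Omega\cap\{V>0\}$. Proposition 1 holds for it with the same $x'$. Its constants are uniform in $\lambda$, because $U_y$, $w'$, $Z'$ and the integrand in (9) depend continuously on $\lambda$.

Since $\varphi$ vanishes along $z^a$, both models have the same full-dose trajectory. Along this trajectory near $t_1$, the new singular function is $\Theta_\lambda=\Theta+\lambda V$. So the new junction time is $t_1+2\delta$ with $\delta\asymp\lambda$, and

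$$\begin{aligned}\Theta_\lambda(z^a(t))&\ge c\,(t_1+2\delta-t)&&\text{for }0\le t\le t_1+\delta,\\ \Theta(z^a(t))&\le-c\,\delta&&\text{for }t_1+\delta/2\le t\le t_1+\delta .\end{aligned}\tag{21}$$

*Step 2: every control fails in one model.* For an admissible control, put

$$P(t)=\int_0^t(a-u)\,ds,\qquad Q(t)=\int_0^t(t_1+2\delta-s)^2\,(a-u(s))\,ds .$$

Let $T$ be the earlier of $t_1+\delta$ and the first time at which $Q=c_0\delta^3$, where $c_0$ is a small constant. Then $P\le c_0\delta$ on $[0,T]$.

Let $z^0$ and $z^\lambda$ be the responses of the two models to this control. On $[0,T]$ both are within $CP(t)$ of $z^a(t)$. Fix $c_0$ so small that, for $t\le T$, the first inequality of (21) holds along $z^\lambda$ and the second along $z^0$, each with $c/2$ in place of $c$. Neither trajectory has reached $x'$ by time $T$.

Let $\mathcal E$ be the event $Q(T)<c_0\delta^3$.

On $\mathcal E$ we have $T=t_1+\delta$. Then $z^0$ is above the original singular curve for a time $\delta/2$, with $E^+\ge c\,\Theta^2\ge c\,\delta^2$. By (8), the loss in the original model is at least $c\,\delta^3$.

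Outside $\mathcal E$ we apply Proposition 1 to the new model. Along $z^\lambda$ we have $|U_y|\ge c\,(t_1+2\delta-t)^2$ up to time $T$. So $\mathcal D\ge c\,Q(T)$, and the loss in the new model is at least $c\,\delta^3$.

*Step 3: the scans cannot separate the models in time.* On $[0,T]$ we have $|\varphi(z^\lambda(t))|\le CP(t)$, because $\varphi$ vanishes along $z^a$. Gronwall's inequality gives

$$|z^\lambda(t)-z^0(t)|\le C\lambda\int_0^tP\,ds .$$

The equation for $x$ is the same in both models. Integrating once more, we get for $t\le T$

$$|x^\lambda(t)-x^0(t)|\le C\lambda\int_0^t(t-s)^2(a-u(s))\,ds\le C\lambda\,Q(t)\le C\lambda^4 .\tag{22}$$

Now fix a strategy. Whether $s_i\le T$ is determined by the seed and the first $i-1$ scans. Replace the result of every scan with $s_i>T$ by $0$. This censored record, together with the seed, determines the control on $[0,T]$ and hence the event $\mathcal E$. Let $\mathbb P_0$ and $\mathbb P_\lambda$ be its laws in the two models.

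Given the past, the two laws of the next entry are either identical, or normal with variance $\sigma^2$ and means that differ by at most $C\lambda^4$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)\le\frac{CN\lambda^8}{\sigma^2}=Cc_1^8\ln\frac1\alpha\le\frac12\ln\frac1\alpha$$

for small $c_1$. The Bretagnolle–Huber inequality [1] states that $\mathbb P_0(\mathcal E)+\mathbb P_\lambda(\mathcal E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda))$ for any two probability laws and any event. So one of these two probabilities is at least $\sqrt\alpha/4>\alpha$. Since $\delta\asymp\eta$, Step 2 completes the proof. ∎

Theorem 1 with $K=K_0$ and Theorem 2 together give the exact order.

**Corollary 2.** *Let a regular model satisfy (G), and let $\mathcal C$ consist of all models satisfying (G) in a sufficiently small neighborhood of it. Let $\mathcal R_N$ be the infimum of the numbers $r$ for which some strategy with $N$ scans achieves $\mathcal R\le r$ with probability at least $1-\alpha$ in every model of $\mathcal C$. Then, for small $\eta$,*

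$$\mathcal R_N\asymp\left(\frac{\sigma^2\ln(1/\alpha)}{N}\right)^{3/8}.$$

We close with the three Gompertzian models compared in [13].

**(A)** For the model of Hahnfeldt et al. [9], $\Delta=bp-dp^{2/3}q$. Assume $0\le\mu<b<\mu+Ga$, write $r=p/q$, and take

$$\bar p=\Big(\frac{b-\mu}{d}\Big)^{3/2},\qquad \bar q(p)=\frac{bp}{\mu+dp^{2/3}} .$$

The function $\bar q$ is increasing, with $p<\bar q(p)<\bar p$ for $p<\bar p$. On its graph $\dot p>0\ge\dot q$. In $\Omega$ we have $\dot p\le\xi p\ln(\bar p/p)$, so $\bar p$ is never reached. Hence $\Omega$ is positively invariant.

On $\Omega$ we have $GM=br-\mu-dp^{2/3}>0$, $\Delta_p>b/3$ and $\mathcal L^2\Delta=-\mathcal L\Delta=bp$. The singular curve and control, as in [13], are

$$br(1-\ln r)=\mu+dp^{2/3},\qquad Gu_{\sin}=\Big(\frac\xi3+br\Big)\ln r+\frac{2\xi}3\Big(1-\frac{\mu}{br}\Big),$$

with $1<r<e$. Along this curve $r$ increases with $x$, and $u_{\sin}$ is positive and increasing. Condition (G3) follows from $b-\mu<Ga$. So every regular instance with initial state in $\Omega$ and $x_2>0$ satisfies (G).

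This includes the standard data $\xi=0.084$, $b=5.85$, $d=0.00873$, $G=0.15$, $\mu=0.02$, $a=75$, with $A=300$ and $(p_0,q_0)=(12000,15000)\in\Omega$. The verification is as follows.

- For $5500\le p\le12400$ we have $1.6<r<2.2$ on $\mathcal S$, so $Gu_{\sin}<10.3<Ga$.
- At full dose, $\frac d{dt}\ln r\ge2.6$ as long as $p\ge11000$ and $r\le2.2$. So $t_1<0.4$, and $|x|<0.03$ up to time $t_1$.
- On the stated part of $\mathcal S$ we have $464<u_{\sin}/V<2000$. Hence $0.1<x_2<0.7$, and $p$ stays in the stated range.
- After $t_2$ we have $\dot V=-\xi V-\xi GM\le-c$ as long as $V\ge0$, which gives (R3).

Both theorems therefore apply to these data.

**(B)** For the model of d'Onofrio and Gandolfi [6], $\mathcal L^2\Delta=0$. It is not regular, and our results do not apply.

**(C)** For the model of Ergun et al. [7], $\mathcal L^2\Delta=\Delta/9$ is positive in the medically relevant region. Theorem 1 applies whenever the optimal trajectory of the synthesis in [12] has the form in Definition 1. The strategy is the same as for model (A). Here $\Delta_p=0$, so Theorem 2 is not asserted.

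## 6 Conclusion

The function $\Theta$ that defines the singular curve can be observed in the response of the tumor volume to changes of dose. For regular models, this makes it possible to approach the outcome of the full-dose, singular, no-dose protocol within a single treatment, without knowing the growth law, the stimulation and inhibition terms, the potency of the drug or the vascular capacity. Under (G) this outcome is optimal, and the minimax loss has order $(\sigma^2\ln(1/\alpha)/N)^{3/8}$. This order is already forced by the task of locating the first junction.

The results concern the order of the loss. The constants are large, and the strategy is not proposed as a clinical schedule. We have not treated saturated singular controls, initial states on the other side of the singular curve, pharmacokinetics, or a minimum spacing between scans.
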